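# A Short Proof of Weak Convergence for the Coefficient Estimator in the Single-index Varying Coefficient Model

Claude

*Autonomous unpublished manuscript*

## Summary

Luo, Zhu and Zhu (2016) stated a two-part functional central limit theorem for the single-index varying coefficient model. We give a short proof of the first part, which concerns the coefficient function. The proof treats the estimator with all nuisance functions fitted from the same sample. After conditioning on the trial index, one bound for bilinear forms controls all three nuisance fits. We assume Gaussian errors, bounded covariates, index densities bounded above and below, smoothness, a rank condition, and grid and bandwidth conditions. The limit holds for consistent roots on interior intervals, and on the whole domain under undersmoothing. One of the two readings of the estimating equation requires an additional bias term. The second part of the theorem, which concerns the index function, is false as stated. We give two counterexamples and prove an expansion to replace it.

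**Keywords:** Bilinear form; Efficient score; Functional response; Single index; Weak convergence

## 1. Introduction

The single-index varying coefficient (SIVC) model relates a response curve to a covariate vector $X_i\in\mathbb R^p$ through
$$Y_i(s)=g(X_i^T\beta(s))+\eta_i(s)+\varepsilon_i(s),\qquad s\in[0,1],\quad i=1,\dots,n. \tag{1}$$
Here $g$ is an unknown index function, $\beta(s)$ is a unit vector, $\eta_i$ is a random curve with covariance $\Sigma_\eta$, and $\varepsilon_i$ is measurement error. Luo, Zhu and Zhu (2016), hereafter LZZ, estimate $\beta$ from a kernel-weighted efficient score and $g$ by pooled local linear regression. Their main result, Theorem 2, asserts that both estimators have Gaussian process limits at rate $\sqrt n$. The difficulty is that the score contains three kernel estimators, each of which depends on the trial coefficient and on the whole sample.

Several related limit theorems are known. For the identity link, Zhu, Li and Kong (2012) use empirical process methods under Donsker conditions. For a constant coefficient and a time-varying link, Jiang and Wang (2011) expand kernel double sums along an iteration with a root-$n$ starting value. See Ma and Zhu (2014) for the efficient score with a scalar response, and Li, Huang and Zhu (2017) for another functional single-index model.

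Our tools also have precedents. The insensitivity of an efficient score to nuisance estimation is classical (Newey, 1994), as are moment bounds for quadratic forms (Whittle, 1960). High moments combined with a fine net of index vectors appear in Härdle, Hall and Ichimura (1993). Xu et al. (2026) condition on the indices and bound a zero-diagonal quadratic form in a scalar single-index problem.

The aim of this paper is to reduce the SIVC limit theorem to one such bound. We make three contributions. **(i)** We linearize the estimated score in a single step. The step uses no U-statistic projection, no entropy bound for estimated functions, no sample splitting, and no derivative of a smoother with respect to the coefficient. **(ii)** We obtain tightness from the stability of Gaussian laws, assuming only that $\eta$ has continuous paths. **(iii)** We disprove the assertion about $\hat g$ and replace it.

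The Web Appendix of LZZ contains their Assumptions (C1)–(C11), their definitions of $A_n$ and $B_i$, and their proof. It was not available to us. We therefore give our own assumptions and use the definitions dictated by their score. We cannot certify that our assumptions are no stronger than theirs, nor compare the two proofs line by line.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. The assumptions and all proofs are in the Appendices.

## 2. Methods

### 2.1 Single-index Varying Coefficient Model

The curves (1) are observed at $0=s_1\le\dots\le s_M=1$. Let $Y_m$ and $e_m$ be the $n$-vectors with entries $Y_i(s_m)$ and $e_{im}=\eta_i(s_m)+\varepsilon_i(s_m)$. Products of arrays indexed by subjects are taken subject by subject, and $\langle z\rangle=n^{-1}\sum_i z_i$. Define
$$\chi(u,b)=E(X\mid X^Tb=u),\qquad \gamma(u,b,a)=E\{g(X^Ta)\mid X^Tb=u\},$$
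so that $\gamma(u,b,b)=g(u)$. Put
$$G_i(s)=g(X_i^T\beta(s)),\qquad B_i(s)=\dot g(X_i^T\beta(s))\{X_i-\chi(X_i^T\beta(s),\beta(s))\},$$
$$A_n(s)=\langle B(s)B(s)^T\rangle,\qquad A(s)=EA_n(s),\qquad Z_n(s)=\sqrt n\,\langle B(s)\eta(s)\rangle .$$
Dots on $G_i$ denote derivatives in $s$. Since $\beta(s)^TB_i(s)=0$, the matrices $A_n$ and $A$ are singular, and we use their Moore–Penrose inverses $A_n^+$ and $A^+$.

### 2.2 Estimation Procedure

**Step I. Estimating $\beta(s)$.** Let $K_h(\cdot)=K(\cdot/h)/h$. For a unit vector $b$, set $U_i=X_i^Tb$. At the design points $U_1,\dots,U_n$, let $N$ be the Nadaraya–Watson smoother matrix with bandwidth $h_x$. Let $L$ and $D$ be the matrices giving the local linear level and slope with bandwidth $h_y$. As in LZZ, $h_x=cn^{-1/3}$ and $h_y=cn^{-1/5}$, where $c$ may depend on the data. Define
$$S_{mk}(b)=\big\langle (X-NX)\,(Y_m-LY_k)\,(DY_k)\big\rangle,\qquad S(b,s)=\sum_m w_m(s)S_{mk}(b),$$
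where $w_m(s)=K_h(s_m-s)/\sum_lK_h(s_l-s)$.

The index $k$ specifies where $g$ and $\dot g$ are fitted. Equation (11) of LZZ admits two readings, and we treat both:

- *Fit at the target* ($\iota=0$): $s_k$ is a grid point nearest to $s$.
- *Refit at every grid point* ($\iota=1$): $k=m$.

A unit vector has $p-1$ free coordinates, so we take $\hat\beta(s)$ to be a unit solution of
$$(I-bb^T)S(b,s)=0. \tag{2}$$
Every unit solution of $S(b,s)=0$ also solves (2).

**Step II. Estimating $g$.** Let $\hat g$ be the local linear fit, with bandwidth $h_1$, to all $nM$ pairs $(X_i^T\hat\beta(s_m),Y_i(s_m))$. Let $\tilde g(u)=\sum_{i,m}\ell_{im}(u)Y_i(s_m)$ be the same fit with $\beta$ in place of $\hat\beta$.

## 3. Theoretical Results

Assumptions (A1)–(A6) are listed in Appendix A. They involve the density $\pi$ of the grid and the local discrepancy
$$\Delta_M=\sup_J\Big|M^{-1}\#\{m:s_m\in J\}-\int_J\pi\Big|,$$
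where $J$ ranges over subintervals of $[0,1]$ of length at most $2h$.

### 3.1 Optimal Weight Functions

For completeness we include Theorem 1 of LZZ. Let $\Sigma_M=(\Sigma_\eta(s_m,s_l))$, $\Lambda=\operatorname{diag}\{\operatorname{Var}\varepsilon(s_m)\}$, $\Sigma_*=\Sigma_M+\Lambda$ and $\mathcal D(w)=w^T\Sigma_*w/(\mathbf 1^Tw)^2$.

**Theorem 1.**

*(i) If $\Lambda$ is positive definite, the minimum of $\mathcal D$ is $(\mathbf 1^T\Sigma_*^{-1}\mathbf 1)^{-1}$. It is attained exactly at the nonzero multiples of*
$$\Sigma_*^{-1}\mathbf 1=\Lambda^{-1/2}\Big\{I-\sum_m\frac{\lambda_m}{1+\lambda_m}\psi_m\psi_m^T\Big\}\Lambda^{-1/2}\mathbf 1,$$
*where $(\lambda_m,\psi_m)$ are orthonormal eigenpairs of $\Lambda^{-1/2}\Sigma_M\Lambda^{-1/2}$.*

*(ii) Under (A1), (A5) and (A6), $\mathcal D(w(s))\to\Sigma_\eta(s,s)$ uniformly in $s$.*

The display corrects the placement of the factors $\Lambda^{-1/2}$ in their equation (23).

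### 3.2 Asymptotic Properties

Let $\nu_j(s)=\sum_mw_m(s)(s_m-s)^j$, $r_n(s)=n^{-1/2}+|\nu_1(s)|+h^2$ and $\mu_2(K)=\int t^2K(t)\,dt$. Define
$$J_i(s)=\dot\beta(s)^T\partial_a\partial_u\gamma(X_i^T\beta(s),\beta(s),\beta(s)),\qquad Q_i(s)=J_i(s)\,X_i^T\dot\beta(s),$$
$$T_i(s)=\nu_1(s)\dot G_i(s)+\nu_2(s)\{\ddot G_i(s)/2+\iota Q_i(s)\}.$$
Weak convergence is in the supremum norm, with outer probability where needed.

**Theorem 2.** *Assume (A1)–(A6). With probability tending to one, (2) has roots for all $s$, and they can be chosen so that $\rho_n=\sup_s|\hat\beta(s)-\beta(s)|=o_p(1)$. Every such choice has the following properties.*

*(i) Uniformly in $s\in[0,1]$,*
$$\hat\beta(s)-\beta(s)=n^{-1/2}A(s)^+Z_n(s)+A_n(s)^+\langle B(s)T(s)\rangle+o_p(r_n(s)). \tag{3}$$
*If $\beta$ is constant, the remainder is $o_p(n^{-1/2})$.*

*(ii) If $nh^4=O(1)$ and $\Delta_M=o(n^{-1/2})$, then on each closed subinterval of $(0,1)$ the process*
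$$\sqrt n\Big[\hat\beta-\beta-\tfrac12h^2\mu_2(K)\,A_n^+\big\langle B\,\{\ddot G+2\dot G\dot\pi/\pi+2\iota Q\}\big\rangle\Big] \tag{4}$$
*converges weakly to a centered Gaussian process with covariance*
$$A(s)^+E\{B_1(s)\Sigma_\eta(s,t)B_1(t)^T\}A(t)^+ .$$
*If $nh^2\to0$, the convergence holds on $[0,1]$.*

For $\iota=0$, these are the centering and covariance of Theorem 2(i) of LZZ, with the derivatives in their bias read as derivatives in $s$. For $\iota=1$, their centering remains valid if $nh^4\to0$. Section 4.1 shows that neither the term $Q$ nor the endpoint restriction can be dropped in general.

The next result replaces their Theorem 2(ii). Let $\mathcal X$ be a compact subset of the interior of the convex hull of the support of $X$.

**Theorem 3.** *Assume (A1)–(A6) and take $\hat\beta$ as in Theorem 2. Let $h_1$ be nonrandom, with $h_1\to0$, $nh_1^3/\log^2n\to\infty$ and $\rho_n=o_p(h_1)$. Write $u=x^T\beta(s)$.*

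*(i) Uniformly in $x\in\mathcal X$ and $s\in[0,1]$,*
$$\hat g(x^T\hat\beta(s))=\tilde g(u)+\dot g(u)\Big[x^T(\hat\beta-\beta)(s)-\sum_{i,m}\ell_{im}(u)X_i^T(\hat\beta-\beta)(s_m)\Big]+o_p(\rho_n+n^{-1/2}).$$

*(ii) Suppose that $\beta$ is constant and $\iint\Sigma_\eta(s,t)\pi(s)\pi(t)\,ds\,dt>0$. Let $x\in\mathcal X$ and $c_n\in\mathbb R$ be nonrandom or depend only on the covariates. Then, for each $s$,*
$$\sqrt n\,|\hat g(x^T\hat\beta(s))-c_n|\to\infty\quad\text{in probability.}$$

## 4. Examples

### 4.1 The Coefficient Function

Let $X$ be an invertible linear image of a uniform point on the unit sphere in $\mathbb R^3$, with covariance $\Sigma_X$, and let $g(u)=u$. Every index is uniform on an interval, $\chi(u,b)=u\Sigma_Xb/(b^T\Sigma_Xb)$, and $\gamma=a^T\chi$. Thus (A2)–(A4) hold for smooth $\beta$, and
$$A_n^+\langle BQ\rangle\to_p\frac{\dot\beta^T\Sigma_X\beta}{\beta^T\Sigma_X\beta}\,\dot\beta .$$
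This limit is generally nonzero. Hence $Q$ is needed in (4) when $\iota=1$ and $h\asymp n^{-1/4}$.

In any model satisfying our assumptions, $A_n^+\langle B\dot G\rangle\to_pA^+A\dot\beta=\dot\beta$ and $\nu_1(0)\asymp h$. If $\dot\beta(0)\ne0$ and $nh^2\to\infty$, then (3) shows that (4) diverges at $s=0$.

### 4.2 The Index Function

Theorem 2(ii) of LZZ asserts that, at a covariate value $x$,
$$\sqrt n\big[\hat g(x^T\hat\beta(s))-g(x^T\beta(s))-\tfrac12h_1^2\mu_2(K)\ddot g(x^T\beta(s))\big] \tag{5}$$
has a Gaussian limit with covariance $\Sigma_\eta(s,t)$.

First take $x=0$, the mean of a centered covariate. Then (5) does not depend on $s$, so any Gaussian limit has constant covariance. The assertion therefore fails for every nonconstant $\Sigma_\eta$, including the one in their simulation. This argument uses no regularity or bandwidth condition.

The failure is not peculiar to $x=0$. In the model of Section 4.1, take $\beta$ constant and $\Sigma_\eta\equiv1$. For the bandwidths of Theorem 3, (5) diverges at every $x\in\mathcal X$.

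## 5. Conclusion

Given the trial index, the estimated score is an average of products of three factors. Each factor is a subject-level variable plus smoothed noise. Expanding this product proves the limit theorem for $\hat\beta$ under (A1)–(A6) and the conditions in Theorem 2. The stated limit for $\hat g$ fails, so confidence bands for $g$ need a different justification.

We have not treated index densities that approach zero, which excludes Gaussian covariates. Nor have we treated cross-validated $h$ and $h_1$, or algorithms for locating a consistent root.

## Appendix A. Assumptions

**(A1)** Subjects are independent and identically distributed, and $X,\eta,\varepsilon$ are independent. The process $\eta$ is centered Gaussian with continuous paths. The $\varepsilon(s_m)$ are independent centered normal variables with bounded variances.

**(A2)** The functions $g$ and $\beta$ are twice continuously differentiable, $|\beta(s)|=1$, $\beta_1(s)>0$, and $X$ is bounded. For $b$ in a closed neighborhood $\mathcal B$ of $\beta([0,1])$ in the unit sphere, $X^Tb$ is supported on an interval $I_b$. On $I_b$ it has a density lying between two positive constants that do not depend on $b$.

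**(A3)** On $\{u\in I_b,\ b\in\mathcal B,\ |a|\le1\}$, the functions $\chi$ and $\gamma$ are Lipschitz, and $\partial_a\partial_u\gamma$ exists and is bounded and uniformly continuous.

**(A4)** $A(s)$ has rank $p-1$ for every $s$.

**(A5)** $K$ is a symmetric Lipschitz density on $\mathbb R$, supported in $[-1,1]$, with $K(0)>0$. The factor $c$ converges in probability to a positive constant.

**(A6)** The grid is nonrandom, and $\pi$ is a positive, continuously differentiable density on $[0,1]$. As $n\to\infty$, we have $h\to0$, $Mh/\log M\to\infty$ and $\Delta_M=o(h)$. Also, $M$ is bounded by a fixed power of $n$.

A grid of quantiles of $\pi$ has $\Delta_M=O(1/M)$. A random grid independent of the subjects is handled by conditioning on it.

## Appendix B. Proofs

We write $\|\cdot\|_\kappa$ for the $L^\kappa$ norm. Constants may depend on $\kappa$ but not on $n,b,s,i,m,k$. Vectors are treated coordinatewise. Besides textbook limit theorems and Brouwer's fixed point theorem, we use three published results.

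- For martingale differences $\xi_i$ and $\kappa\ge2$, $\|\sum\xi_i\|_\kappa^2\le C_\kappa\sum\|\xi_i\|_\kappa^2$ (Burkholder, 1973, with Minkowski's inequality).
- Over a class of sets of fixed finite VC dimension, the empirical measure satisfies $P(\sup|P_n-P|>t)\le Cn^Ce^{-nt^2/32}$ (Vapnik and Chervonenkis, 1971). We apply this only to slabs in $\mathbb R^p$.
- A continuous centered Gaussian process on $[0,1]$ satisfies $E\sup|\eta|^2<\infty$ (Fernique, 1970).

### B.1 Kernel Weights

Integration by parts gives, uniformly in $s$ and for $j=0,1,2$,
$$\frac1M\sum_mK_h(s_m-s)(s_m-s)^j=\int_0^1K_h(t-s)(t-s)^j\pi(t)\,dt+O(h^{j-1}\Delta_M).$$
The sum with $j=0$ is therefore bounded away from zero. The sequence $w_m(s)$ is supported on $O(Mh)$ consecutive indices, and its maximum and total variation in $m$ are $O(1/(Mh))$. Uniformly in $h\le s\le1-h$,
$$\nu_1=h^2\mu_2(K)\dot\pi/\pi+o(h^2)+O(\Delta_M),\qquad \nu_2=h^2\mu_2(K)+o(h^2). \tag{6}$$

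Let $\Omega_b$ be the event that the empirical and true probabilities of $\{X^Tb\in J\}$ differ by at most $n^{-2/5}$ for all intervals $J$. This event depends only on $U=(U_1,\dots,U_n)$. By the VC inequality, $\Omega=\bigcap_b\Omega_b$ has probability tending to one.

Work on $\Omega_b$, and let $h_*$ be $h_x$, $h_y$ or $h_1$. Every window $[u-h_*,u+h_*]$ contains $O(nh_*)$ of the $U_i$. If $u\in I_b$, the window contains two subintervals of $I_b$, with lengths and separation of order $h_*$, on which $K((\cdot-u)/h_*)\ge K(0)/2$. Each holds at least a constant multiple of $nh_*$ points. Hence the local design matrix
$$\frac1n\sum_jK_{h_*}(U_j-u)\begin{pmatrix}1\\ (U_j-u)/h_*\end{pmatrix}^{\otimes2} \tag{7}$$
has eigenvalues between two positive constants.

It follows that each of $N$, $L$ and $h_yD$ has entries $O(1/\tau)$, with $O(\tau)$ nonzero entries in every row and column. Call such a matrix *$\tau$-local*. Here $\tau=n^{2/3}$ for $N$, and $\tau=n^{4/5}$ for $L$ and $h_yD$.

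We identify a function on $I_b$ with the vector of its values at the $U_i$. The matrix $N$ reproduces constants, while $L$ and $D$ are exact for affine functions. Therefore, for differentiable $f$ and any number $y$,
$$N\chi-\chi=O(h_x),\qquad Lg-g=O(h_y^2),\qquad |(Df)_i-y|\le C\sup_{u\in I_b,\ |u-U_i|\le h_y}|\dot f(u)-y|. \tag{8}$$

### B.2 Three Lemmas

**Lemma 1.** *Let $(\xi_i,\zeta_i)$, $i\le n$, be independent pairs with uniformly bounded moments of each order, $E\zeta_i=0$ and $|E\xi_i|\le\alpha$. Let $H$ be nonrandom and $\tau$-local, with $1\le\tau\le n$. Then, for every $\kappa\ge2$,*
$$\|(H\zeta)_i\|_\kappa=O(\tau^{-1/2}),\qquad \|\langle\xi\,(H\zeta)\rangle\|_\kappa=O(\alpha n^{-1/2}+\tau^{-1}).$$

*Proof.* The first bound is Burkholder's inequality. For the second, the means $E\xi_i$ contribute $n^{-1}\sum_j(H^TE\xi)_j\zeta_j$. Since $(H^TE\xi)_j=O(\alpha)$, this has norm $O(\alpha n^{-1/2})$.

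We may now assume $E\xi_i=0$. The diagonal of $H$ contributes $O(\tau^{-1})$. The variables $\xi_i\sum_{j<i}H_{ij}\zeta_j$ are martingale differences of norm $O(\tau^{-1/2})$, so they contribute $O((n\tau)^{-1/2})=O(\tau^{-1})$. Reversing the order of the indices handles $j>i$. ∎

For $b\in\mathcal B$, put
$$V=X-\chi(U,b),\qquad d_m=G(s_m)-g(U),\qquad \gamma_k=\gamma(\cdot,b,\beta(s_k)),\qquad q_k=D\gamma_k .$$

**Lemma 2.** *Let $\delta=|b-\beta(s_m)|+|b-\beta(s_k)|$. Uniformly in $b\in\mathcal B$, $m$ and $k$,*
$$S_{mk}(b)=\langle B(s_m)e_m\rangle+\langle Vd_mq_k\rangle+o_p(n^{-1/2}+\delta^2).$$

*Proof.* Fix $b,m,k$, and fix $c$ in a compact subinterval of $(0,\infty)$ surrounding its limit. Condition on a value of $U$ in $\Omega_b$. The smoothers and $q=q_k$ become nonrandom, and the subjects remain independent. Both $V$ and $\zeta=Y_k-\gamma_k$ are centered. With $W=X-N\chi$ and $R=Y_m-L\gamma_k$, we have the identity
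$$S_{mk}(b)=\big\langle (W-NV)\,(R-L\zeta)\,(q+D\zeta)\big\rangle. \tag{9}$$

By (A3), $\gamma_k-g$ and its derivative are $O(\delta)$. So (8) gives
$$W=V+v,\qquad R=e_m+d_m+z,\qquad q=\dot g(U)+O(n^{-1/5}+\delta),$$
where $v=O(n^{-1/3})$ and $z=O(n^{-2/5}+\delta)$ are nonrandom, and $d_m=O(\delta)$. Expand (9) according to the number of *noise factors* $NV$, $L\zeta$, $D\zeta$.

*Two or three noise factors.* By Lemma 1, their entries have norms $O(n^{-1/3})$, $O(n^{-2/5})$ and $O(n^{-1/5})$, respectively. By Hölder's inequality, these terms have norm $O(n^{-8/15})$.

*One noise factor.* Its multiplier $\xi$ is $Rq$, $Wq$ or $WR$. In each case $\xi_i$ depends only on subject $i$. Its mean is $O(\delta+n^{-1/3})$, because $V$ is centered and $e_m$ is centered and independent of $X$. Apply Lemma 1 with $H=N$, $L$ or $h_yD$. The three terms have total norm
$$O\{n^{-2/3}+n^{1/5}[(\delta+n^{-1/3})n^{-1/2}+n^{-4/5}]\}=O(n^{-3/5}+n^{-3/10}\delta).$$

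*No noise factor.* We have
$$\langle WRq\rangle-\langle B(s_m)e_m\rangle-\langle Vd_mq\rangle=\langle\{Wq-B(s_m)\}e_m\rangle+\langle Vzq\rangle+\langle v(d_m+z)q\rangle .$$
The first two terms on the right average independent centered variables of norm $O(n^{-1/5}+\delta)$. Their norms are thus $O\{n^{-1/2}(n^{-1/5}+\delta)\}$. The third term is $O\{n^{-1/3}(n^{-2/5}+\delta)\}$.

Altogether, for every $\kappa$, the remainder in the lemma has norm
$$O(n^{-8/15}+n^{-3/10}\delta)=O\{n^{-1/30}(n^{-1/2}+\delta^2)\},$$
since $2n^{-1/4}\delta\le n^{-1/2}+\delta^2$.

*Uniformity.* By Markov's inequality, the probability that $\Omega_b$ holds and the remainder exceeds $n^{-1/60}(n^{-1/2}+\delta^2)$ is $O(n^{-\kappa/60})$. As $\kappa$ is arbitrary, a union bound covers all $m,k$ and any net of pairs $(b,c)$ of polynomial size.

The event $\Omega\cap\{\max|e_{im}|\le n\}$ has probability tending to one. On it, the remainder is Lipschitz in $(b,c)$ with constant at most $n^C$, because $K,\chi,\gamma,g$ are Lipschitz on the relevant sets and (7) has a bounded inverse. A net of mesh $n^{-C-1}$ completes the proof. ∎

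**Lemma 3.** *The process $Z_n$ converges weakly in $C[0,1]^p$ to a centered Gaussian process with covariance $\Sigma_\eta(s,t)E\{B_1(s)B_1(t)^T\}$. Uniformly in $s$,*
$$\sqrt n\sum_mw_m(s)\langle B(s_m)e_m\rangle=Z_n(s)+o_p(1).$$

*Proof.* The $B_i$ are uniformly bounded and uniformly Lipschitz. Hence
$$Z_n(s)=F(s)+\int_0^sF_t(s)\,dt,\qquad F(s)=\sqrt n\langle B(0)\eta(s)\rangle,\quad F_t(s)=\sqrt n\langle\dot B(t)\eta(s)\rangle .$$
Given the covariates, each coordinate of $F$ or $F_t$ has the law of $\sigma\eta$ for some $0\le\sigma\le C$. Let $\omega$ denote the modulus of continuity. By the Cauchy–Schwarz inequality,
$$\omega(Z_n,\epsilon)\le\omega(F,\epsilon)+\int_0^1\omega(F_t,\epsilon)\,dt+\Big(\epsilon\int_0^1\sup_s|F_t(s)|^2dt\Big)^{1/2}.$$
Thus $\sup_nE\omega(Z_n,\epsilon)\le C\{E\omega(\eta,\epsilon)+\epsilon^{1/2}\}$, which tends to zero with $\epsilon$ by dominated convergence. This gives tightness. The ordinary central limit theorem gives the finite-dimensional limits.

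In the second assertion, $\eta$ contributes $\sum_mw_m(s)Z_n(s_m)$, which is within $\omega(Z_n,h)=o_p(1)$ of $Z_n(s)$. The measurement errors contribute $\sum_mw_m(s)\xi_m$, where $\xi_m=\sqrt n\langle B(s_m)\varepsilon(s_m)\rangle$. Given the covariates, the $\xi_m$ are independent centered normal vectors with bounded variances.

There are at most $M^2$ blocks of $O(Mh)$ consecutive indices. By the Gaussian tail bound, the largest block sum of the $\xi_m$ is $O_p(\sqrt{Mh\log M})$. Summation by parts now gives
$$\sup_s\Big|\sum_mw_m(s)\xi_m\Big|=O_p\big(\sqrt{\log M/(Mh)}\big)=o_p(1).\qquad∎$$

### B.3 Proof of Theorem 1

The Cauchy–Schwarz inequality gives $(\mathbf 1^Tw)^2\le(w^T\Sigma_*w)(\mathbf 1^T\Sigma_*^{-1}\mathbf 1)$, with equality exactly when $w\propto\Sigma_*^{-1}\mathbf 1$. Inverting $\Sigma_*=\Lambda^{1/2}(I+\sum\lambda_m\psi_m\psi_m^T)\Lambda^{1/2}$ gives the formula.

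For (ii), $w^T\Sigma_Mw$ averages the continuous function $\Sigma_\eta$ over points within $O(h)$ of $(s,s)$, and $w^T\Lambda w\le C\max_mw_m\to0$. ∎

### B.4 Proof of Theorem 2

Let $\epsilon_n\to0$ be any positive sequence, and put $\theta=b-\beta(s)$. All estimates below hold on $\Omega$, uniformly in $s$ and $|\theta|\le\epsilon_n$. Functions of $s$ written without an argument are evaluated at $s$.

*Averaging over the grid.* If $w_m(s)>0$, then $\delta\le2|\theta|+Ch$. Lemmas 2 and 3 therefore give
$$S(b,s)=n^{-1/2}Z_n+\sum_mw_m\langle Vd_mq_k\rangle+o_p(r_n+|\theta|). \tag{10}$$
By Taylor's formula, uniformly over subjects,
$$d_m=\dot G\,(s_m-s)+\tfrac12\ddot G\,(s_m-s)^2-\dot g(X^T\beta)X^T\theta+o(h^2+|\theta|). \tag{11}$$

Write $q_k=q^\circ+\iota D(\gamma_m-g)$, where $q^\circ=q_k$ if $\iota=0$ and $q^\circ=Dg$ if $\iota=1$. In both cases $q^\circ$ does not depend on $m$, and $Vq^\circ=B+o(1)$. We average (11) over $m$ first and then multiply by $Vq^\circ$. The contribution of $q^\circ$ to (10) is
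$$\langle B\,(\nu_1\dot G+\tfrac12\nu_2\ddot G)\rangle-\langle B\,\dot g(X^T\beta)X^T\rangle\theta+o(r_n+|\theta|).$$

For the other part, note that $\beta(s_m)-b=\dot\beta\,(s_m-s)-\theta+O(h^2)$. Integrate $\partial_a\partial_u\gamma$ along the segment from $a=b$ to $a=\beta(s_m)$, and apply the last bound in (8). This gives
$$D(\gamma_m-g)=J\,(s_m-s)+O(|\theta|)+o(h).$$
By (11), its contribution to (10) is $\iota\nu_2\langle BQ\rangle+o(h^2+|\theta|)$.

Since $E(B_1\mid X_1^T\beta)=0$, both $\langle B\dot g(X^T\beta)X^T\rangle$ and $A_n$ have mean $A$. Their summands are bounded and uniformly Lipschitz in $s$, so both converge to $A$ uniformly in probability. Consequently
$$S(b,s)=n^{-1/2}Z_n+\langle BT\rangle-A\theta+o_p(r_n+|\theta|).$$
The three leading terms are orthogonal to $\beta$ and of size $O_p(r_n+|\theta|)$. Multiplication by $I-bb^T=I-\beta\beta^T+o(1)$ therefore preserves the expansion. By (A4), $A^+=(A+\beta\beta^T)^{-1}-\beta\beta^T$ is continuous, and the same identity for $A_n$ gives $A_n^+\to_pA^+$ uniformly. Hence
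$$\Phi(b,s):=A^+(I-bb^T)S(b,s)=n^{-1/2}A^+Z_n+A_n^+\langle BT\rangle-(I-\beta\beta^T)\theta+o_p(r_n+|\theta|). \tag{12}$$

*Existence.* Take $\epsilon_n=\sup_sr_n(s)^{1/2}$. On the ball $\{y\perp\beta(s):|y|\le\epsilon_n/2\}$, put $b(y)=y+(1-|y|^2)^{1/2}\beta(s)$. By (12), the continuous map $y\mapsto y+\Phi(b(y),s)$ is uniformly $o_p(\epsilon_n)$. With probability tending to one it maps the ball into itself for every $s$, and so has a fixed point. At that point, $(I-bb^T)S(b,s)$ is parallel to $\beta(s)$ and orthogonal to $b$. It vanishes because $b^T\beta(s)>0$.

*Expansion and limit.* Given uniformly consistent roots, choose $\epsilon_n\to0$ with $P(\rho_n\le\epsilon_n)\to1$. At $b=\hat\beta(s)$ we have $\Phi=0$ and $\beta^T\theta=-|\theta|^2/2$. Thus (12) yields first $|\theta|=O_p(r_n)$ and then (3).

If $\beta$ is constant, then $\delta=2|\theta|$, and $d_m$ and $q_k$ do not depend on the grid point. All error terms involving $h$ or $\nu_1$ are then absent. This proves (i).

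Part (ii) follows from (3), (6) and Lemma 3. If $nh^2\to0$, then $|\nu_1|+h^2=o(n^{-1/2})$ throughout $[0,1]$, so the bias terms in both (3) and (4) are negligible there. ∎

### B.5 Proof of Theorem 3

(i) Put
$$t_{im}=X_i^T\beta(s_m)-u,\qquad \hat t_{im}=X_i^T\hat\beta(s_m)-x^T\hat\beta(s),\qquad \phi(t)=K_{h_1}(t)(1,t/h_1)^T .$$
Then $\ell_{im}=(nM)^{-1}(1,0)\Gamma^{-1}\phi(t_{im})$, where $\Gamma$ is the average over $m$ of (7) with $b=\beta(s_m)$ and $h_*=h_1$. Define $\hat\ell_{im}$ and $\hat\Gamma$ in the same way from $\hat t_{im}$.

The interval $I_b$ is the projection of the convex hull of the support of $X$. By the choice of $\mathcal X$, we have $u\in I_{\beta(t)}$ for all $t$ within a fixed distance of $s$. By (A6), this covers a fixed positive fraction of the grid. Hence $\Gamma$ and $\Gamma^{-1}$ are bounded on $\Omega$.

Only $O(nMh_1)$ weights are nonzero, $\hat t_{im}-t_{im}=O(\rho_n)$, and $\phi(t)$ and $\phi(t)t/h_1$ have Lipschitz constants $O(h_1^{-2})$. With probability tending to one, therefore,
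$$|\hat\Gamma^{-1}-\Gamma^{-1}|+\sum_{i,m}|\hat\ell_{im}-\ell_{im}|\le C\rho_n/h_1. \tag{13}$$

Insert $Y_i(s_m)=g(u)+\dot g(u)t_{im}+O(t_{im}^2)+e_{im}$ into
$$\hat g(x^T\hat\beta(s))-\tilde g(u)=\sum_{i,m}(\hat\ell_{im}-\ell_{im})Y_i(s_m).$$
The constant cancels, and the quadratic term contributes $O_p(\rho_nh_1)$. Since $\sum\ell_{im}t_{im}=\sum\hat\ell_{im}\hat t_{im}=0$, the linear term contributes
$$\dot g(u)\sum\hat\ell_{im}(t_{im}-\hat t_{im})=\dot g(u)\sum\ell_{im}(t_{im}-\hat t_{im})+O_p(\rho_n^2/h_1).$$
The leading term here is the one in the statement.

For the errors, consider $\langle\phi(X^Tb-y)e_m\rangle$ with $b\in\mathcal B$ and $y$ bounded. Given covariates in $\Omega$, it is centered normal with standard deviation $O((nh_1)^{-1/2})$. Its increment between two points $(b,y)$ at distance $d$ has standard deviation $O(d(nh_1^3)^{-1/2})$. Apply Gaussian tail bounds to the points and pairs of points of a polynomial net, and extend by Lipschitz continuity as in Lemma 2. Both bounds then hold uniformly for the variables themselves, up to a factor $\log n$ and an additive $1/n$. With (13),
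$$\sum(\hat\ell_{im}-\ell_{im})e_{im}=O_p\{\rho_n(nh_1^3)^{-1/2}\log n+n^{-1}\}=o_p(\rho_n+n^{-1/2}).$$

(ii) Theorem 2 gives $\rho_n=O_p(n^{-1/2})$, so (i) gives $\hat g(x^T\hat\beta(s))=\tilde g(u)+O_p(n^{-1/2})$. Because $\beta$ is constant, $\ell_{im}=\ell_i/M$, where $\sum\ell_i=1$ and, on $\Omega$, only $O(nh_1)$ of the $\ell_i$ are nonzero. Given the covariates, $\tilde g(u)$ is normal with variance at least
$$\Big(\sum_i\ell_i^2\Big)M^{-2}\sum_{m,l}\Sigma_\eta(s_m,s_l)\ge\frac1{Cnh_1}$$
for large $n$. Here we used the Cauchy–Schwarz inequality and the convergence of the double average to $\iint\Sigma_\eta\,\pi\,\pi>0$. For each fixed $y>0$, the conditional probability that $|\tilde g(u)-c_n|\le yn^{-1/2}$ is thus $O(yh_1^{1/2})$, which tends to zero. ∎

## References

Burkholder DL. Distribution function inequalities for martingales. Annals of Probability. 1973; 1:19–42.

Fernique X. Intégrabilité des vecteurs gaussiens. Comptes Rendus de l'Académie des Sciences, Série A. 1970; 270:1698–1699.

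Härdle W, Hall P, Ichimura H. Optimal smoothing in single-index models. Annals of Statistics. 1993; 21:157–178.

Jiang CR, Wang JL. Functional single index models for longitudinal data. Annals of Statistics. 2011; 39:362–388.

Li J, Huang C, Zhu H. A functional varying-coefficient single-index model for functional response data. Journal of the American Statistical Association. 2017; 112:1169–1181.

Luo X, Zhu L, Zhu H. Single-index varying coefficient model for functional responses. Biometrics. 2016; 72:1275–1284.

Ma Y, Zhu L. On estimation efficiency of the central mean subspace. Journal of the Royal Statistical Society, Series B. 2014; 76:885–901.

Newey WK. The asymptotic variance of semiparametric estimators. Econometrica. 1994; 62:1349–1382.

Vapnik VN, Chervonenkis AY. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications. 1971; 16:264–280.

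Whittle P. Bounds for the moments of linear and quadratic forms in independent variables. Theory of Probability and Its Applications. 1960; 5:302–305.

Xu J, Jia Y, Chen Y, Chen X. Finite-smoothing efficiency and inference in single-index models. 2026; arXiv:2611.22384.

Zhu H, Li R, Kong L. Multivariate varying coefficient model for functional responses. Annals of Statistics. 2012; 40:2634–2666.
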